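# Sharp Adaptive Estimation of a Nonhomogeneous Counting Rate from Piled-Up Pulses of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Poisson stream of photons produces overlapping pulses of random energy and shape, which are sampled in Gaussian noise of known level. The bound of Trigano, Sepulcre and Ritov for estimating its time-varying rate contains pileup terms that persist as the record grows. We determine the exact asymptotic minimax mean integrated squared error over Sobolev classes, for long records, a fixed sampling period and any bounded rate. The pulses are independent, identically distributed, nonnegative, bounded and of known maximal duration. We assume either that their areas are bounded below and the noise variance is $o(1/\log N)$ for $N$ samples, or that the noise level is fixed and the mean area is known. One estimator attains the optimal constant without knowing the smoothness or the pulse law, and knowing them would not lower that constant. In the first setting, pileup and sampling inflate the variance by a factor of at most one plus the squared coefficient of variation of the pulse area, however high the rate.

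**Index Terms**—Activity estimation, shot noise, pileup, Fisher information, Pinsker constant, adaptive estimation.

## I. INTRODUCTION

Poisson arrivals are often observed only through the responses that they trigger. In gamma spectroscopy each photon generates an electrical pulse of random energy and shape, and the instrument samples the sum of the pulses. At high activity the pulses pile up, and several photons may arrive between two samples. The problem is to recover the activity $\lambda(t)$ from one such record.

Trigano, Sepulcre and Ritov [1], extending the homogeneous analysis of [2], locate pulses with the nonnegative LASSO and smooth the estimated arrival times. Their main error bound [1, Props. 4 and 5, Cor. 1] compares the result with an oracle that knows which sampling intervals contain a photon. With the sampling period as time unit, this oracle converges to $1-e^{-\lambda}$ instead of $\lambda$, so the bound cannot give consistency at a fixed rate. The oracle is regarded in [1] as the best estimator available after digitization, and optimal error bounds are left open.

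Other methods avoid the detection of individual pulses. Current-mode and Campbell techniques use cumulants of the signal and require calibration [3]. Idle periods and decompounding have been used for constant rates, mainly to recover the energy distribution [4]–[6]. Jorgensen and Johnson [7] give an efficiency theory for parametric rates observed through binary detections with dead time. The closest construction to ours is that of Bull [8], who estimates a normalized time change of an unknown Lévy process from local empirical characteristic functions. He obtains minimax rates, without sharp constants, under high-frequency sampling. Sharp constants go back to Pinsker [9]. They are known for independent observations from a specified family [10] and for heteroscedastic regression [11], [12]. These results do not cover dependent samples generated by an unknown pulse law.

This paper gives the exact asymptotic minimax risk for the signal model of [1], under the assumptions of Section II. The risk is governed by the Fisher information rate of the sampled signal, computed as if the pulse law were known. We attain it without that knowledge. The reason is that the local log-Laplace transform of the signal is the local activity times a function common to the whole record. This common function can be learned much faster than the activity, and it determines the efficient weights.

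Section II describes the model. Section III presents the information bounds, the estimator and the main theorem. Section IV compares them with earlier methods. The longer proofs are in the Appendix.

## II. OVERVIEW OF THE PROBLEM

### A. Model Description

The sampling period is the unit of time. We observe

$$y_i=\sum_k E_k\Phi_k(i-T_k)+\varepsilon_i,\qquad 1\le i\le N. \tag{1}$$

The $T_k$ form a Poisson process on $[0,N)$ with intensity $\lambda(t)=f(t/N)$. The $\varepsilon_i$ are independent $\mathcal N(0,\sigma_N^2)$ variables, with $\sigma_N$ known. The marks $(E_k,\Phi_k)$ are iid, with a fixed unknown law that we call the *pulse law*. Arrivals, marks and noise are independent, but the energy and shape of a pulse may be dependent.

The pulses $E\Phi$ are nonnegative, uniformly bounded and supported in $(0,\tau]$, for a known integer $\tau$. With $U$ uniform on $(0,1]$ and independent of the mark, the *sampled area* is

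$$S=\sum_{l=0}^{\tau-1}E\,\Phi(U+l).$$

We assume that $S>0$ almost surely and that one of the following holds.

- **(A)** $S\ge s_0$ for some unknown $s_0>0$, and $\sigma_N^2\log N\to0$. We then put $\sigma=0$.
- **(B)** $\sigma_N=\sigma\ge0$ is fixed, and $\mathbb ES$ is known.

*Remark:* In [1] the energies lie in $[e_{\min},e_{\max}]$, and the gamma shapes are normalized to have squared Euclidean norm $N$. Take such pulses, with fixed $\tau\geq2$ and parameters in a compact subset of $(0,\infty)^2$. Dividing the signal by $\sqrt N$ gives (A), with $\sigma_N^2$ of order $1/N$. ∎

Fix an integer $\beta\ge1$ and numbers $L>0$ and $0<a<b$. Fix also $f_0$ in the Sobolev space $W_2^\beta[0,1]$, with $0<f_0<b$ and $\int f_0>a$. Writing $\|\cdot\|$ for the $L^2$ norm, we consider

$$\mathcal F=\Big\{f\in W_2^\beta[0,1]:\ 0\le f\le b,\ \int_0^1f\ge a,\ \|(f-f_0)^{(\beta)}\|\le L\Big\}.$$

A constant $f_0$ gives the usual Sobolev ball. There is no periodicity condition, and $b$ may be arbitrarily large. By interpolation, $\|f'\|$ is bounded on $\mathcal F$.

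### B. Additional Notations

*Cell* $j$ is the interval $[j-1,j)$. Sample $i$ depends only on cells $i-\tau+1,\dots,i$ and on $\varepsilon_i$. A *window* is a run of $n$ cells, renumbered $1,\dots,n$. Its observation is $Y=(y_\tau,\dots,y_n)$, and its photon count is $M$. Disjoint windows have independent observations.

A photon arriving in the window contributes a vector $z$ to $Y$. Let $\nu$ be the image, under this map, of Lebesgue measure on the window times the pulse law. For $u$ with nonnegative coordinates, set

$$\Psi(u)=\int(1-e^{-\langle u,z\rangle})\,\nu(dz)\in[0,n],\qquad F_u(Y)=e^{-\langle u,Y\rangle-\sigma_N^2|u|^2/2}.$$

At a constant rate $\lambda$, the exponential formula for Poisson processes gives

$$\mathbb E_\lambda F_u(Y)=e^{-\lambda\Psi(u)}. \tag{2}$$

Constants $c,C>0$ may depend on the pulse law, on $\sigma$ and on $\mathcal F$. Limits in $N$ are uniform over $\mathcal F$. We write $X\prec\delta$, or $X=O_\prec(\delta)$, if for all $\epsilon,q>0$ we have $\mathbb P(|X|>N^\epsilon\delta)\le N^{-q}$ for large $N$, uniformly in $f$ and in the indices involved. Such bounds can be added and multiplied, and polynomially many of them hold simultaneously.

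## III. EFFICIENT NONPARAMETRIC ESTIMATOR OF THE ACTIVITY

### A. Results on the Information in the Sampled Signal

In this subsection the rate is a constant $\lambda>0$ and the noise level is $\sigma$. If all photons were observed, the score of a window would be $M/\lambda-n$. For $n\geq2\tau$, let $B$ consist of the marked arrivals in the first $\tau$ and last $\tau$ cells. When the pulse law is known, the Fisher informations of $Y$ and of $(Y,B)$ are

$$\mathcal I_n(\lambda)=\frac{\operatorname{Var}\mathbb E[M\mid Y]}{\lambda^2},\qquad \mathcal I_n^+(\lambda)=\frac{\operatorname{Var}\mathbb E[M\mid Y,B]}{\lambda^2}.$$

The estimator will use the first quantity and the lower bound the second. Revealing $B$ could conceivably help to resolve a whole chain of overlapping pulses. The next result shows that the gain stays bounded.

**Proposition 1:** The limit $\mathcal I(\lambda)=\lim_n\mathcal I_n(\lambda)/n$ exists, and is continuous and nonincreasing. For $\lambda$ in a compact subset of $(0,\infty)$ and all $n\ge2\tau$,

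$$\mathcal I_n(\lambda)\le n\,\mathcal I(\lambda)\le\mathcal I_n^+(\lambda)\le\mathcal I_n(\lambda)+C. \tag{3}$$

*Proof:* See Appendix B.

We call $v(\lambda)=1/\mathcal I(\lambda)$ the *variance function*. For an observer of all arrival times it would equal $\lambda$.

**Proposition 2:** For every $\lambda>0$,

$$\lambda\le v(\lambda)\le\frac{\lambda\,\mathbb ES^2+\sigma^2}{(\mathbb ES)^2}. \tag{4}$$

The second inequality is strict unless $\sigma=0$ and $S$ is constant.

*Proof:* See Appendix C.

We extend $v$ to $0$ by continuity and define

$$d(f)=\int_0^1v(f(x))\,dx.$$

### B. Overview of the Method for Intensity Estimation

Put

$$G=\lfloor\sqrt N\rfloor,\qquad n=2\tau+\lfloor(\log N)^{1/3}\rfloor,\qquad g=\lfloor N/(Gn)\rfloor-1.$$

Divide $[0,1)$ into $G$ equal bins $I_r$. In each time interval $NI_r$, place $g$ disjoint windows of $n$ cells, with observations $Y_{r1},\dots,Y_{rg}$. Let $\mathcal U$ be the set of nonzero vectors in $[0,1]^{n-\tau+1}$ whose coordinates are multiples of $2^{-n}$. Its cardinality is $N^{o(1)}$.

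*1) Local transforms.* Define

$$\ell_r(u)=-\log\Big(\frac1g\sum_{k=1}^gF_u(Y_{rk})\Big),\qquad \bar\ell(u)=\frac1G\sum_{r=1}^G\ell_r(u).$$

*2) Mean activity.* Under (B), let $\hat m=\sum_iy_i/(N\,\mathbb ES)$. Under (A), put

$$t=\frac{\log N}{(\sigma_N^2\log N+1/\log N)^{1/4}}.$$

Let $u^0$ and $u^1$ equal $t$ on the first $\tau$ and $\tau+1$ coordinates, respectively, and zero elsewhere, and let $\hat m=\bar\ell(u^1)-\bar\ell(u^0)$. In both cases set $\hat\Psi=\bar\ell/\hat m$.

*3) Efficient combination.* Regard $\ell_r$ and $\hat\Psi$ as vectors indexed by $\mathcal U$, and define

$$\hat A_r(u,u')=e^{\ell_r(u)+\ell_r(u')-\ell_r(u+u')+\sigma_N^2\langle u,u'\rangle}-1+\frac{\mathbf 1(u=u')}n,$$

$$Z_r=\frac{\hat\Psi^T\hat A_r^{-1}\ell_r}{\hat\Psi^T\hat A_r^{-1}\hat\Psi}. \tag{5}$$

Clip $Z_r$ to $[-N,N]$, and set it to zero if it is undefined. Let $Z$ be the step function equal to $Z_r$ on $I_r$.

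*4) Smoothing.* Let $\phi_{2m-1}(x)=\sqrt2\cos2\pi mx$ and $\phi_{2m}(x)=\sqrt2\sin2\pi mx$. Let $P_j$ be the orthogonal projection of $L^2[0,1]$ onto the span of $\phi_1,\dots,\phi_j$ and the polynomials of degree at most $n$. Put $j_0=2$ and $j_k=j_{k-1}+2\lceil j_{k-1}/\log N\rceil$, stopping at the first $K$ with $j_K\ge N^{2/5}$. Write

$$\Pi_k=P_{j_k}-P_{j_{k-1}},\qquad D_k=j_k-j_{k-1},\qquad \hat\eta=\|\Pi_KZ\|^2/D_K.$$

The estimator is

$$\hat f=P_{j_0}Z+\sum_{k=1}^K\gamma_k\Pi_kZ,\qquad \gamma_k=\Big(1-\Big(1+\frac1{\log N}\Big)\frac{\hat\eta D_k}{\|\Pi_kZ\|^2}\Big)_+ , \tag{6}$$

with $\gamma_k=0$ if $\Pi_kZ=0$.

Efficient weighting of an empirical transform on a fine grid is due to Feuerverger and McDunnough [13] for parametric models. Reduction to regression by binning is in the spirit of [14]. Step 4 is penalized blockwise Stein shrinkage [15] in a polynomial-trigonometric system [16].

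### C. Error Decomposition

Let $f_r$ be the average of $f$ on $I_r$. Steps 1–3 turn the signal into a regression with independent errors, up to a remainder of nearly parametric size.

**Proposition 3:** Under (A) or (B), uniformly over $\mathcal F$,

$$Z=f+\xi+\rho,\qquad \xi=\sum_r\xi_r\mathbf 1_{I_r},$$

where the $\xi_r$ are independent and centered, and

$$f_r-o(1)\le\frac NG\,\mathbb E\xi_r^2\le v(f_r)+o(1). \tag{7}$$

For every fixed $q\geq2$, $(\mathbb E|\xi_r|^q)^{1/q}\le N^{-1/4+o(1)}$. Moreover, $\|\rho\|\prec N^{-1/2}$ and $\mathbb E\|\rho\|^2\le N^{-1+o(1)}$.

*Proof:* See Appendix D.

We first deduce the counterpart of the kernel bound in [1]. Let $W$ be a bounded, compactly supported kernel with integral one, and let $W_h=h^{-1}W(\cdot/h)$. Functions on $[0,1]$ are extended by zero.

**Corollary 1:** Under (A) or (B), if $0<h\le N^{-c}$ for a fixed $c>0$, then

$$\mathbb E\|W_h*Z-f\|^2\le(1+o(1))\Big(\|W_h*f-f\|^2+\frac{d(f)\|W\|^2}{Nh}\Big). \tag{8}$$

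The errors may be measured on $[0,1]$ or, as in [1], away from its endpoints.

*Proof:* The term $W_h*\xi$ is centered, and

$$\mathbb E\|W_h*\xi\|^2=\sum_r\mathbb E\xi_r^2\,\|W_h*\mathbf 1_{I_r}\|^2\le\frac{\|W\|^2}{hG^2}\sum_r\mathbb E\xi_r^2.$$

Apply (7) and the uniform continuity of $v$ on $[0,b]$, noting that $d(f)\geq a$. The remainder satisfies $\mathbb E\|W_h*\rho\|^2\le N^{-1+o(1)}=o(1/(Nh))$. ∎

The ideal estimator of [1], which smooths the true arrival times, has asymptotic risk given by the right side of (8) with $\int f$ in place of $d(f)$. Pileup therefore adds no first-order bias.

The main result shows that $d(f)$ cannot be improved, and it removes the choice of bandwidth. Pinsker's constant is

$$C_{\beta,L}=\big((2\beta+1)L^2\big)^{\frac1{2\beta+1}}\Big(\frac{\beta}{\pi(\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}}.$$

**Theorem 1:** Fix a pulse law and a class $\mathcal F$ as in Section II-A, and assume (A) or (B). The estimator (6) satisfies

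$$\limsup_{N\to\infty}\ \sup_{f\in\mathcal F}\Big(\frac N{d(f)}\Big)^{\frac{2\beta}{2\beta+1}}\mathbb E\|\hat f-f\|^2\le C_{\beta,L}. \tag{9}$$

For every $\delta>0$,

$$\liminf_{N\to\infty}\ \inf_{\tilde f}\sup_{\substack{f\in\mathcal F\\ \|f-f_0\|_\infty\le\delta}}\Big(\frac N{d(f)}\Big)^{\frac{2\beta}{2\beta+1}}\mathbb E\|\tilde f-f\|^2\ge C_{\beta,L}. \tag{10}$$

The infimum is over all estimators based on (1), including those that know $\mathcal F$ and the pulse law.

*Proof:* See Appendices E and F.

For the usual Sobolev ball, $\mathcal F$ does not depend on the constant $f_0$. Letting $f_0\uparrow b$ and using $d(f)\le v(b)$ gives

$$\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2\sim C_{\beta,L}\Big(\frac{v(b)}N\Big)^{\frac{2\beta}{2\beta+1}}.$$

## IV. APPLICATIONS

### A. Comparison with Pulse Counting

The oracle of [1] smooths independent occupancy indicators. At rate $\lambda$ each has mean $1-e^{-\lambda}$ and Fisher information $1/(e^\lambda-1)$. Even after its bias is corrected, the variance function of this oracle is $e^\lambda-1$.

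Under (A), suppose that $S\in[s_0,s_1]$. Then (4) and the Kantorovich inequality give, at every rate,

$$1\le\frac{v(\lambda)}\lambda\le\frac{\mathbb ES^2}{(\mathbb ES)^2}\le\frac{(s_0+s_1)^2}{4s_0s_1}.$$

The simulations of [1] reach about three photons per sample. At that rate the oracle converges to $0.95$, and its corrected version has $6.36$ times the ideal variance. Our factor is at most $9/8$ if the areas vary by a factor of two. It is below $1.002$ for rectangular pulses of a fixed integer duration with the energy range $[670,730]$ used in [1]. The oracle's loss at high rates thus comes from discarding amplitudes, and is not imposed by sampling.

### B. Comparison with Current Integration

The right side of (4) is the long-run variance of the calibrated current $y_i/\mathbb ES$. By Proposition 2, the variance function of our method is strictly smaller at every positive rate, except for noiseless pulses of constant area.

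The gain can be arbitrarily large. Take $\tau=1$, no noise, rectangular pulses, and two energy lines $1$ and $x>1$ with $x$ irrational. Each sample determines its photon count, so $v(\lambda)=\lambda$. If the lines have probabilities $x/(1+x)$ and $1/(1+x)$, current integration has variance $\lambda(1+x)^2/(4x)$.

### C. Discussion

The bounds of [1] are stated for finite samples and need no smoothness. Ours are asymptotic and concern an activity that varies slowly relative to the pulse duration. They hold for each fixed pulse law and each fixed $b$. We claim no uniformity in these, and convergence may be slow. The pulse law must not drift during the record, and the method does not locate individual photons. We have not studied its numerical performance.

## V. CONCLUSION

Under (A) or (B), a smooth time-varying activity can be estimated from a piled-up signal at the same rate as from the arrival times. The exact cost of pileup, sampling and noise is the replacement of $\lambda$ by $v(\lambda)$ in Pinsker's bound. Not knowing the pulse law or the smoothness adds no first-order cost. Finite-sample bounds with the same leading constant remain to be found.

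## APPENDIX

### A. Additional Technical Lemmas

**Lemma 1 (Whittle [17]):** Let $q\ge2$, and let the vector $\zeta$ have independent centered coordinates whose $L^{2q}$ norms are at most $s$. For every vector $c$ and matrix $A$,

$$\|c^T\zeta\|_{L^q}\le C_qs|c|,\qquad \|\zeta^TA\zeta-\mathbb E\zeta^TA\zeta\|_{L^q}\le C_qs^2\|A\|_{\mathrm F},$$

where $\|A\|_{\mathrm F}$ is the Frobenius norm.

**Lemma 2:** Let $u^0$ and $u^1$ equal $t>0$ on runs of $\tau$ and $\tau+1$ consecutive coordinates, and zero elsewhere. Then

$$\Psi(u^1)-\Psi(u^0)=\mathbb E(1-e^{-tS}).$$

If the runs are at least $\tau$ coordinates away from both ends of $Y$, then also

$$\int\langle\mathbf 1,z\rangle\big(e^{-\langle u^0,z\rangle}-e^{-\langle u^1,z\rangle}\big)\,\nu(dz)=\mathbb E[S(1-e^{-tS})].$$

*Proof:* Fix the $\tau$ sampled values of a pulse and slide them past a run of $k\ge\tau$ samples. Each proper prefix and each proper suffix occurs once as the overlap, and the whole pulse occurs $k-\tau+1$ times. Increasing $k$ by one adds exactly one full overlap. In the second identity, every pulse meeting a run has $\langle\mathbf 1,z\rangle=S$. ∎

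**Lemma 3:** At a constant rate $\lambda>0$, put $X=M/\lambda-n$ and $H_u=1-e^{\lambda\Psi(u)}F_u(Y)$. Then $\mathbb EH_u=0$, $\mathbb E[H_uX]=\Psi(u)$, and

$$\mathbb E[H_uH_{u'}]=\Sigma_\lambda(u,u'):=e^{\lambda[\Psi(u)+\Psi(u')-\Psi(u+u')]+\sigma_N^2\langle u,u'\rangle}-1.$$

The kernel $\Sigma_\lambda$ is nondecreasing in $\lambda\geq0$ in the positive semidefinite order. The $H_u$ with dyadic $u\in[0,1]^{n-\tau+1}$ span a dense subspace of the centered square-integrable functions of $Y$.

*Proof:* The identities follow from (2), its derivative in $\lambda$, and $F_uF_{u'}=e^{\sigma_N^2\langle u,u'\rangle}F_{u+u'}$. The bracket equals $\int(1-e^{-\langle u,z\rangle})(1-e^{-\langle u',z\rangle})\,d\nu$, which is a positive semidefinite kernel. Monotonicity follows from the Schur product theorem.

Suppose that a centered $\psi(Y)\in L^2$ is orthogonal to all these $H_u$. Since $Y$ has all exponential moments, $u\mapsto\mathbb E[\psi(Y)e^{-\langle u,Y\rangle}]$ is entire. It vanishes on the unit cube, hence everywhere. Uniqueness of Fourier transforms gives $\psi(Y)=0$. ∎

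**Lemma 4 (Pinsker's weights [9]):** For $\eta>0$, define $J$ and $p$ by

$$J^{2\beta+1}=\frac{(\beta+1)(2\beta+1)L^2}{\beta\pi^{2\beta}\eta},\qquad p(x)=\big(1-(x/J)^\beta\big)_+.$$

Then

$$\eta\int_0^J\frac{(\pi x)^{2\beta}p(x)}{1-p(x)}\,dx=L^2,\qquad \frac{L^2}{(\pi J)^{2\beta}}+\eta\int_0^Jp^2=\eta\int_0^Jp=C_{\beta,L}\,\eta^{\frac{2\beta}{2\beta+1}}.$$

*Proof:* Integrate the powers of $x/J$. ∎

### B. Proof of Proposition 1

*1) Existence of the limit.* The observation of a window of length $n+n'$ contains the independent observations of two subwindows. Hence $\mathcal I_{n+n'}\ge\mathcal I_n+\mathcal I_{n'}$. Since $\mathcal I_n\le n/\lambda$, the limit exists and equals $\sup_n\mathcal I_n/n$.

Split a window of length $kn$ into $k$ subwindows. The samples missing from their observations depend only on their boundary data $B$ and on independent noise. Thus $\mathcal I_{kn}\le k\mathcal I_n^+$. This proves the first two inequalities of (3).

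*2) Common empty runs.* We use a disagreement coupling, in the manner of van den Berg [18]. Let $\mathcal X$ be the marked arrivals in the window, and let $\mathcal X'$ be a conditionally independent copy given $Y$. A *separator* is a run of $\tau$ cells starting at cell $3\tau k$, where $k\geq1$ and $3\tau k\le n-2\tau$. It is a *cut* if it is empty in both copies. We claim that for any $m$ given separators,

$$\mathbb P(\text{none of them is a cut})\le Ce^{-cm}, \tag{11}$$

uniformly in $n$ and for $\lambda$ in a compact set.

A separator affects $2\tau-1$ samples, which depend on $3\tau-2$ cells. These sets of cells are disjoint for different separators.

Suppose that $\sigma=0$. With probability at least $e^{-3\lambda\tau}$, independently across separators, all $3\tau-2$ cells are empty in $\mathcal X$. The affected samples then vanish. Since pulses are nonnegative and $S>0$, the separator is also empty in $\mathcal X'$. This gives (11).

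Suppose that $\sigma>0$. Let $R_k$ be the vector of samples affected by separator $k$, minus the contributions of all cells outside the separators. It is the separator's own signal plus noise, so the $R_k$ are iid. Given $Y$ and the cells outside the separators, the separators are independent. The density of $R_k$ is at most the maximum of the Gaussian noise density. By Bayes' formula, separator $k$ is therefore empty with conditional probability at least

$$e^{-\lambda\tau-|R_k|^2/(2\sigma^2)}.$$

The same holds for $\mathcal X'$ and its residuals $R_k'$.

Choose $x$ such that $\mathbb P(|R_k|>x)\le1/8$ for all the rates considered. Apply Hoeffding's inequality to each copy. Except with probability $2e^{-m/32}$, at least $m/2$ indices satisfy both $|R_k|\le x$ and $|R_k'|\le x$. Given $Y$ and the cells outside the separators in both copies, these separators are cuts independently, each with probability bounded below. Again (11) follows.

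*3) Exchanging the copies.* Put $\Gamma=\mathbb E[M\mid Y,B]-\mathbb E[M\mid Y]$, and let $M'$ be the count of $\mathcal X'$. Since $\mathbb E[\Gamma\mid Y]=0$,

$$\lambda^2(\mathcal I_n^+-\mathcal I_n)=\mathbb E\Gamma^2=\mathbb E[(M-M')\Gamma].$$

Call a cell *inner* if there is a cut on each side of it. Exchanging the inner cells of $\mathcal X$ and $\mathcal X'$ preserves the law of $(Y,\mathcal X,\mathcal X')$. To see this, fix two separators and condition on $Y$ and on their being cuts. No sample involves cells on both sides of a separator. The parts of the two copies between the separators are thus iid, and independent of the remaining parts. Whether these two cuts are the first and the last depends only on the remaining parts.

The exchange leaves $\Gamma$ unchanged and reverses the sign of the inner contribution to $M-M'$. If $M_{\rm out}$ counts the photons of $\mathcal X$ in the other cells, it follows that

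$$\mathbb E\Gamma^2\le2\|M_{\rm out}\|_{L^2}\|\Gamma\|_{L^2}.$$

By (11), cell $j$ fails to be inner with probability at most $C(e^{-cj}+e^{-c(n-j)})$. Cell counts have bounded fourth moments, so Hölder's inequality gives

$$\|M_{\rm out}\|_{L^2}\le C\sum_{j=1}^n\big(e^{-cj}+e^{-c(n-j)}\big)^{1/4}\le C.$$

This proves the last inequality of (3).

*4) Regularity.* The likelihood of $Y$ relative to rate one is $e^{-(\lambda-1)n}\mathbb E_1[\lambda^M\mid Y]$. Hence

$$\mathbb E_\lambda\big(\mathbb E_\lambda[M\mid Y]\big)^2=e^{-(\lambda-1)n}\,\mathbb E_1\frac{\mathbb E_1[M\lambda^M\mid Y]^2}{\mathbb E_1[\lambda^M\mid Y]}.$$

For $\lambda\le\lambda_1$, the ratio is at most $\mathbb E_1[M^2\lambda_1^M\mid Y]$. Thus $\mathcal I_n$ is continuous by dominated convergence, and $\mathcal I$ is continuous by (3).

Adding an independent pulse train of known rate $c$ changes every rate $\lambda$ into $\lambda+c$, and cannot increase information. Therefore $\mathcal I$ is nonincreasing. ∎

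### C. Proof of Proposition 2

The first inequality follows from $\mathcal I_n\le n/\lambda$. For the second, use the notation of Lemma 3 at noise level $\sigma$. Every centered $\psi(Y)\in L^2$ satisfies

$$2\mathbb E[\psi X]-\mathbb E\psi^2=\mathcal I_n-\mathbb E\big(\psi-\mathbb E[X\mid Y]\big)^2\le\mathcal I_n. \tag{12}$$

Let $\Lambda$ be the centered sum of the coordinates of $Y$. Campbell's formulas give

$$\mathbb E[\Lambda X]=n\mathbb ES+O(1),\qquad \mathbb E\Lambda^2=n(\lambda\mathbb ES^2+\sigma^2)+O(1).$$

Taking $\psi=c_0\Lambda$, with $c_0=\mathbb ES/(\lambda\mathbb ES^2+\sigma^2)$, gives $\mathcal I\ge c_0\mathbb ES$. This is (4).

For strictness, fix $t$. Let $\Theta$ be the sum of $H_{u^1}-H_{u^0}$ over all common starting positions allowed in the second part of Lemma 2. Its terms have a finite range of dependence, so $\mathbb E\Theta^2\le C_tn$. Differentiating (2) in $u$ gives

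$$\mathbb E[H_u\Lambda]=\lambda\int\langle\mathbf 1,z\rangle(1-e^{-\langle u,z\rangle})\,d\nu+\sigma^2\langle\mathbf 1,u\rangle.$$

By Lemmas 2 and 3,

$$\frac1n\mathbb E[\Theta(X-c_0\Lambda)]\longrightarrow \kappa_t:=\mathbb E\big[(1-e^{-tS})(1-c_0\lambda S)\big]-c_0\sigma^2t.$$

As $t\to\infty$, $\kappa_t$ tends to $-\infty$ if $\sigma>0$, and to $1-(\mathbb ES)^2/\mathbb ES^2$ if $\sigma=0$. Outside the excluded case we can thus choose $t$ with $\kappa_t\ne0$. Taking $\psi=c_0\Lambda+(\kappa_t/C_t)\Theta$ in (12) gives $\mathcal I\ge c_0\mathbb ES+\kappa_t^2/C_t$. ∎

### D. Proof of Proposition 3

Let $\omega_r$ be the oscillation of $f$ on $I_r$, and let $\bar f=\int f$. Since $\omega_r^2\le G^{-1}\int_{I_r}f'^2$,

$$\max_r\omega_r\le CN^{-1/4},\qquad \frac1G\sum_r\omega_r^2\le\frac CN. \tag{13}$$

*1) Linearization.* Every vector $u$ used by the algorithm satisfies $\sigma_N^2|u|^2=o(\log N)$, uniformly. Pulses are nonnegative, so $\|F_u\|_{L^q}\le e^{(q-1)\sigma_N^2|u|^2/2}=N^{o(1)}$. Also $e^{f_r\Psi(u)}\le e^{bn}=N^{o(1)}$. The nonhomogeneous version of (2) gives

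$$\mathbb EF_u(Y_{rk})=\exp\big(-f_r\Psi(u)+O(n\omega_r)\big). \tag{14}$$

Define

$$V_r(u)=-\frac{e^{f_r\Psi(u)}}g\sum_{k=1}^g\big(F_u(Y_{rk})-\mathbb EF_u(Y_{rk})\big).$$

These variables are centered and independent across $r$. By Lemma 1,

$$\|V_r(u)\|_{L^q}\le N^{-1/4+o(1)},\qquad \frac1G\sum_rV_r(u)\prec N^{-1/2}.$$

By (14), $\ell_r(u)-f_r\Psi(u)=-\log(1-V_r(u)+O(n\omega_r))$. Expanding the logarithm, and then averaging with (13), we obtain

$$\ell_r(u)=f_r\Psi(u)+V_r(u)+O_\prec(N^{-1/2}+\omega_r),\qquad \bar\ell(u)=\bar f\,\Psi(u)+O_\prec(N^{-1/2}). \tag{15}$$

*2) Mean activity.* Under (A), Lemma 2 and (15) give

$$\hat m=\bar f\,\mathbb E(1-e^{-tS})+O_\prec(N^{-1/2}).$$

Since $t/\log N\to\infty$, the quantity $e^{-ts_0}$ is smaller than every power of $1/N$.

Under (B), each cell except the last $\tau$ contributes $\mathbb ES\int_{\rm cell}\lambda$ to $\mathbb E\sum_iy_i$, up to a constant times the oscillation of $\lambda$ on that cell. The oscillations sum to at most $\|f'\|$, so $\mathbb E\hat m=\bar f+O(1/N)$. Lemma 1, applied to the cell contributions and the noise, gives $\hat m-\mathbb E\hat m\prec N^{-1/2}$.

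In both cases $\hat m-\bar f\prec N^{-1/2}$. As $\bar f\ge a$ and $|\mathcal U|=N^{o(1)}$,

$$|\hat\Psi-\Psi|\prec N^{-1/2}. \tag{16}$$

*3) Weights.* On $\mathcal U$, put $A_\lambda=\Sigma_\lambda+n^{-1}\mathrm{Id}$ and

$$w_r=\frac{A_{f_r}^{-1}\Psi}{\Psi^TA_{f_r}^{-1}\Psi},\qquad \hat w_r=\frac{\hat A_r^{-1}\hat\Psi}{\hat\Psi^T\hat A_r^{-1}\hat\Psi}.$$

The eigenvalues of $A_{f_r}$ lie between $1/n$ and $N^{o(1)}$. Moreover, $0<\mathbb E(1-e^{-S})\le\Psi(\mathbf 1)\le|\Psi|\le N^{o(1)}$. The map $(A,\Psi)\mapsto w$ and its derivative are therefore bounded by $N^{o(1)}$ within distance $N^{-1/5}$ of $(A_{f_r},\Psi)$. By (15), $\hat A_r-A_{f_r}\prec N^{-1/4}$ entrywise, hence in operator norm. It follows that

$$|w_r|\le N^{o(1)},\qquad |\hat w_r-w_r|\prec N^{-1/4}.$$

Since $\hat w_r^T\hat\Psi=1$, relations (15) and (16) give

$$Z_r-f_r=\hat w_r^T(\ell_r-f_r\hat\Psi)=w_r^TV_r+O_\prec(N^{-1/2}+\omega_r).$$

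Clipping occurs with probability smaller than every power of $1/N$, so it does not affect this relation.

Set $\xi_r=w_r^TV_r$. Independence, centering and the moment bounds follow from those of $V_r$. By (13), $\|\rho\|\prec N^{-1/2}$. Since $\|\rho\|\le N+b+\|\xi\|$ has a polynomially bounded fourth moment, the Cauchy–Schwarz inequality also gives $\mathbb E\|\rho\|^2\le N^{-1+o(1)}$.

*4) Variance.* Apply (14) at $u$, $u'$ and $u+u'$. This gives

$$gn\,\mathbb E\xi_r^2=n\,w_r^T\Sigma_{f_r}w_r+o(1),\qquad gn\sim N/G.$$

Put $v_N(\lambda)=n/(\Psi^TA_\lambda^{-1}\Psi)$. Then

$$f_r\le n\,w_r^T\Sigma_{f_r}w_r\le v_N(f_r).$$

For $f_r>0$, the first inequality is Cauchy–Schwarz applied to $1=w_r^T\Psi=\mathbb E_{f_r}[w_r^TH\,X]$. The second follows from $\Sigma_\lambda\preceq A_\lambda$. It remains to show that $v_N\le v+o(1)$ uniformly on $[0,b]$.

Fix $\lambda>0$, a window length $n_0\geq2\tau$ and $\epsilon>0$. By Lemma 3 and (12), there is a coefficient vector $c^0$, supported on finitely many nonzero dyadic points, such that

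$$2(c^0)^T\Psi-(c^0)^T\Sigma_\lambda c^0\ge\mathcal I_{n_0}(\lambda)-\epsilon$$

for that window length and noise level $\sigma$. The left side is continuous in the noise level.

Copy $c^0$ into $\lfloor n/n_0\rfloor$ disjoint subwindows of the window of length $n$. For large $N$ the points involved are distinct elements of $\mathcal U$, and the subwindows are independent. Therefore

$$\Psi^TA_\lambda^{-1}\Psi=\max_c\Big\{2c^T\Psi-c^T\Sigma_\lambda c-\frac{|c|^2}n\Big\}\ge\Big\lfloor\frac n{n_0}\Big\rfloor\big(\mathcal I_{n_0}(\lambda)-\epsilon-o(1)\big).$$

Letting $N\to\infty$ and then $n_0\to\infty$ gives $\limsup_Nv_N(\lambda)\le v(\lambda)$. Each $v_N$ is nondecreasing by Lemma 3, and $v$ is uniformly continuous on $[0,b]$. Comparison on a finite grid makes the bound uniform, which proves (7). ∎

### E. Proof of Theorem 1: Upper Bound

Put $\eta=G^{-2}\sum_r\mathbb E\xi_r^2$. By (7),

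$$a-o(1)\le N\eta\le(1+o(1))\,d(f). \tag{17}$$

Let $c_1=1/(4\beta+2)$, so that the target risk has order $N^{-1+2c_1}$. Let $j_*$ be the first $j_k\ge N^{c_1}$. Call block $k$ *large* if $j_{k-1}\ge j_*$. Write

$$\zeta=Z-f,\qquad s_k=\|\Pi_kf\|^2,\qquad \eta_k=\eta D_k.$$

*1) Approximation.* Let $f^\circ=\sum_i\theta_i\phi_i$ be the $\beta$-fold periodic antiderivative of $f^{(\beta)}-\int f^{(\beta)}$ with mean zero. Then $f-f^\circ$ is a polynomial of degree at most $\beta$. For large $N$ we have $n\ge\beta$, and hence

$$\|f-P_jf\|^2\le\sum_{i>j}\theta_i^2,\qquad \sum_{i>j_*}(\pi i)^{2\beta}\theta_i^2\le\sum_{i>j_*}\langle f^{(\beta)},\phi_i\rangle^2\le L^2+o(1). \tag{18}$$

The last step uses the fact that the Fourier tail of the fixed function $f_0^{(\beta)}$ tends to zero.

*2) Noise in a block.* Direct integration gives

$$\mathbb E\langle\xi,\phi_{2m-1}\rangle^2+\mathbb E\langle\xi,\phi_{2m}\rangle^2=2\eta\Big(\frac{\sin(\pi m/G)}{\pi m/G}\Big)^2.$$

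The covariance operator of $\xi$ has norm at most $C/N$. Also, $P_j$ differs from the projection onto $\phi_1,\dots,\phi_j$ by a projection of rank $n+1$. Thus

$$\mathbb E\|\Pi_k\xi\|^2=\eta_k\big(1+O(N^{-1/5})\big)+O(n/N).$$

Apply Lemma 1 to the coordinates $\xi_r/\sqrt G$ of $\xi$ in the orthonormal system $\sqrt G\,\mathbf 1_{I_r}$. Together with $\|\rho\|\prec N^{-1/2}$, it yields

$$\|\Pi_k\zeta\|^2-\mathbb E\|\Pi_k\xi\|^2\prec\frac{\sqrt{D_k}}N,\qquad \langle\Pi_kf,\zeta\rangle\prec\sqrt{\frac{s_k}N},\qquad \|P_{j_*}\zeta\|^2\prec N^{-1+c_1}.$$

Large blocks have $D_k\ge N^{c_1}/\log N$. Put $\delta_N=N^{-c_1/3}$. On an event of probability $1-O(N^{-4})$, we therefore have $\|P_{j_*}\zeta\|^2\le N^{-1+3c_1/2}$ and, for all large blocks,

$$\big|\|\Pi_k\zeta\|^2-\eta_k\big|\le\delta_N\eta_k,\qquad |\langle\Pi_kf,\zeta\rangle|\le\delta_N\sqrt{s_k\eta_k}. \tag{19}$$

Since $\|\hat f\|\le\|Z\|\le N$, the complement of this event contributes $O(N^{-2})$ to the risk. We work on the event from now on.

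*3) Shrinkage.* By (19), $\|\Pi_kZ\|^2=(s_k+\eta_k)(1+O(\delta_N))$ for large blocks. By (18), $s_K\le CN^{-4/5}$, whereas $\eta_K\ge cN^{-3/5}/\log N$. Hence $\hat\eta=\eta(1+O(\delta_N))$.

Put $\gamma_k^*=s_k/(s_k+\eta_k)$. For large blocks it follows that

$$\gamma_k=\big(\gamma_k^*-x_k(1-\gamma_k^*)\big)_+,\qquad 0\le x_k\le2/\log N.$$

In particular, $(\gamma_k-\gamma_k^*)^2\le x_k\gamma_k^*(1-\gamma_k^*)$. For every $\gamma$,

$$(1-\gamma)^2s_k+\gamma^2\eta_k=(s_k+\eta_k)\big[\gamma_k^*(1-\gamma_k^*)+(\gamma-\gamma_k^*)^2\big].$$

Combining these facts with (19) gives

$$\|\Pi_k(\hat f-f)\|^2\le(1+2\delta_N)(1+x_k)\min_\gamma\big\{(1-\gamma)^2s_k+\gamma^2\eta_k\big\}. \tag{20}$$

For the other blocks, (6) implies $\|(1-\gamma_k)\Pi_kZ\|^2\le2\hat\eta D_k$. Therefore

$$\|P_{j_*}(\hat f-f)\|^2\le2\|P_{j_*}\zeta\|^2+4\hat\eta j_*=o(N^{-1+2c_1}).$$

*4) Summation.* Take $J$ and $p$ from Lemma 4, and note that $J\le CN^{1/3}<j_K$. Choose $\gamma=p(j_k)$ in (20). The variance terms sum to at most $\eta\int_0^Jp^2$. The bias terms, including the part beyond $j_K$, sum to

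$$\sum_{k\text{ large}}(1-p(j_k))^2s_k+\|f-P_{j_K}f\|^2.$$

The weights are nondecreasing, so this is a nonnegative combination of the tails $\|f-P_{j_k}f\|^2$ with $j_k\ge j_*$. Bound each tail by (18), and use $j_k/j_{k-1}\to1$ on large blocks. The bias is then at most

$$(1+o(1))\sum_{i>j_*}(i/J)^{2\beta}\theta_i^2\le(1+o(1))\frac{L^2}{(\pi J)^{2\beta}}.$$

Lemma 4 and (17) give (9). ∎

### F. Proof of Theorem 1: Lower Bound

Under (A) we may remove the noise, since an estimator can add it back. The noise level is thus $\sigma$ in both cases.

*1) The prior.* Fix a small $\epsilon>0$. Choose a smooth positive function $\alpha$ with

$$(1-\epsilon)v(f_0)\le\alpha^2\le(1-\epsilon/2)v(f_0).$$

By Proposition 1, there are a window length $n$, now fixed, and $\delta'>0$ such that

$$\alpha(x)^2\,\mathcal I_n^+(\lambda)\le n\qquad\text{whenever }|\lambda-f_0(x)|\le\delta'. \tag{21}$$

Put $\eta=\|\alpha\|^2/N$, and take $J$ and $p$ from Lemma 4. Let $j$ range over the pairs $\{2m-1,2m\}$ with $\epsilon J\le2m<J$. For $j$ in such a pair, set

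$$p_j=p(2m),\qquad \varsigma_j^2=\frac{1-\epsilon}N\,\frac{p_j}{1-p_j}\le\frac CN.$$

Let $\theta_j=\varsigma_j\vartheta_j$. Here the $\vartheta_j$ are iid with mean zero and variance one, and have a smooth compactly supported density of Fisher information at most $1+\epsilon$. A rescaled smooth truncation of the Gaussian density has these properties. Define

$$\psi_\theta=\sum_j\theta_j\phi_j,\qquad f_\theta=f_0+\alpha\psi_\theta.$$

On the support of the prior,

$$\|\psi_\theta\|_\infty\le CJ/\sqrt N\to0,\qquad \|\psi_\theta^{(i)}\|^2\le CJ^{2i+1}/N\quad(0\le i\le\beta).$$

Hence $\|f_\theta'\|\le C$, $d(f_\theta)\to d(f_0)$, and $\|(\alpha\psi_\theta)^{(\beta)}\|=\|\alpha\psi_\theta^{(\beta)}\|+o(1)$.

Sines and cosines are paired, so $\mathbb E\psi_\theta^{(\beta)}(x)^2$ does not depend on $x$. Lemma 4 then gives

$$\mathbb E\|\alpha\psi_\theta^{(\beta)}\|^2\le(1-\epsilon+o(1))L^2.$$

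This quadratic form in $\vartheta$ has rank at most $J$ and operator norm $O(1/J)$. By Lemma 1 its variance is $O(1/J)$. Thus $f_\theta$ belongs to the set in (10) with prior probability tending to one.

*2) Reduction to independent windows.* Project any estimator onto the convex hull of the functions $f_\theta$ in the support of the prior. This does not increase its loss at these functions. It puts the estimator in the form $f_{\hat\theta}$ and bounds the loss by $CJ/N$, which is the order of the target risk. We may therefore ignore sets of prior probability $o(1)$, and changes of the model by $o(1)$ in total variation.

Partition the record into windows of length $n$, and replace $f_\theta$ by its average on each window. On a final incomplete window, replace it by $f_0$. The squared total variation distance between two marked Poisson processes with the same mark law is at most $\int(\sqrt\lambda-\sqrt{\lambda'})^2$. Here it is at most

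$$CN(n/N)^2\|f_\theta'\|^2+Cn\|\psi_\theta\|_\infty^2\longrightarrow0.$$

Now reveal $(Y,B)$ for every complete window. These observations are independent, and the whole record can be generated from them without knowing $\theta$.

Let $Q_k\subset[0,1]$ be the rescaled windows, and let $\lambda_k$ be their rates. By Jensen's inequality and (21), the information matrix $\mathbf I(\theta)$ satisfies, for large $N$ and every vector $c$,

$$c^T\mathbf I(\theta)c=\sum_k\mathcal I_n^+(\lambda_k)\Big(\frac Nn\int_{Q_k}\alpha\psi_c\Big)^2\le N\|\psi_c\|^2=N|c|^2.$$

*3) The Bayes risk.* Each window has likelihood $e^{-(\lambda-1)n}\mathbb E_1[\lambda^M\mid Y,B]$, which is positive and smooth in $\lambda$. The van Trees inequality [19], [20] applies. It states that

$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^T\succeq\big(\mathbb E\mathbf I(\theta)+\mathbf I_{\rm prior}\big)^{-1},$$

where $\mathbf I_{\rm prior}$ is the information matrix of the prior. The right side dominates the diagonal matrix with entries

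$$\frac1{N+(1+\epsilon)/\varsigma_j^2}\ge\frac{1-\epsilon}{1+\epsilon}\,\frac{p_j}N.$$

The loss is the quadratic form in $\hat\theta-\theta$ with positive semidefinite matrix $(\int\alpha^2\phi_i\phi_j)_{ij}$. Its diagonal entries sum to $2\|\alpha\|^2$ on each pair. The Bayes risk is therefore at least

$$\frac{1-\epsilon}{1+\epsilon}\,\eta\sum_jp_j\ge\frac{1-\epsilon}{1+\epsilon}\,\eta\Big(\int_0^Jp-\epsilon J-o(J)\Big).$$

Apply Lemma 4, use $\eta\ge(1-\epsilon)d(f_0)/N$, and let $\epsilon\to0$. This proves (10). ∎
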